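\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\prop}{\mathsf{Prop}}

\title{Almost Proportional Allocations of an Indivisible Mixed Manna\\ under Unequal Entitlements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the division of indivisible goods and bads among additive agents with arbitrary entitlements. In an allocation that is proportional up to the maximin good or any bad (PropMX), an agent who falls short of her share reaches it either by dropping any one of her bads, or by receiving any one good from a single \emph{donor}. With unequal entitlements such an allocation may not exist. We ask how large a coalition of donors is needed instead, if each donor contributes any one good.

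We show that it suffices to have a coalition which, after one member is set aside, has less total entitlement than the agent herself. Such an allocation can be computed in polynomial time for every additive mixed manna. The bound is optimal in the worst case: the agent's entitlement cannot be replaced by any smaller constant multiple of it, even for goods. Under equal entitlements the guarantee is PropMX.

For arbitrary entitlements, we also give polynomial-time algorithms for the following:
\begin{itemize}
\item A PropMX allocation for restricted mixed goods, for identically ordered goods, and for instances in which no agent values the whole manna positively.
\item A PropMX and Pareto-optimal allocation for restricted mixed goods with identical pure bads.
\end{itemize}
Finally, lotteries over PropMX allocations that are proportional in expectation exist for all goods instances if and only if the entitlements are equal.
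\end{abstract}

\section{Introduction}\label{sec:intro}

When a firm is wound up, its partners must divide both assets and obligations, and they may disagree about which is which. A collection of items of this kind is called a \emph{mixed manna}. The partners also usually hold different stakes. We model this by giving each agent $i$ an additive valuation $v_i$ over a set $M$ of indivisible items, and an \emph{entitlement} $w_i>0$, with the entitlements summing to one. Proportionality asks that agent $i$ receive value at least $w_iv_i(M)$. Since a single contested item already makes this impossible, one has to relax it.

The mildest relaxation, Prop1, lets an agent add or drop one item of her choice. It can be met for every mixed manna and all entitlements~\cite{AMS}, but it excuses a shortfall as large as the best good that the agent does not hold. Stronger relaxations measure the shortfall by a \emph{least} valuable item. For bads, PropX requires that dropping any one bad be enough, and it is achievable for all entitlements~\cite{LLW}. For goods, \emph{proportionality up to the maximin good} (PropM) requires that there be another agent, whom we call a \emph{donor}, such that receiving any one of the donor's goods is enough. It is achievable for equal entitlements~\cite{BGGS}.

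Livanos, Mehta and Murhekar~\cite{LMM} combined these two notions into PropMX for a mixed manna, together with a variant PropMX$_0$ in which zero-valued items count as goods. For equal entitlements, they proved existence in \emph{separable} instances and in instances with \emph{restricted mixed goods}. They left the case of unequal entitlements open.

In that case a single donor is too few. Take three goods and entitlements $(0.1,0.1,0.8)$. Agent~1 cares almost only about the first good, agent~2 almost only about the second, and agent~3 values each good at~1. With one donor, agent~3 must hold at least two goods. Her bundle then contains the favorite good of agent~1 or~2 next to a good that is nearly worthless to that agent, so no donor can help that agent.

However, agent~3 has the entitlement of eight of the others, and eight separate agents would each be allowed a donor. In this paper we therefore ask: \emph{how large a coalition of donors must an agent be allowed, if each of them gives her any one good?} We answer this question for every additive mixed manna.

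\subsection{Our Contributions}

Call a coalition \emph{small} for agent $i$ if it is empty, or if its total entitlement is less than $w_i$ once one member is set aside. An allocation is \emph{coalitionally PropMX} (CPropMX) if each agent reaches her share after dropping any one of her bads, or after receiving any one good from each member of some small coalition. We define CPropMX$_0$ likewise. For equal entitlements, and for two agents, a small coalition has at most one member, and these notions are PropMX and PropMX$_0$. We prove the following for additive valuations.

\begin{itemize}
\item For a \textbf{general mixed manna} and arbitrary entitlements, a CPropMX$_0$ allocation can be computed in polynomial time (Theorem~\ref{thm:main}). If no agent values $M$ positively, it is PropMX$_0$.

\item The bound is \textbf{optimal}. If $w_i$ is replaced by $\gamma w_i$ in the definition of a small coalition, for any $\gamma<1$, then existence fails for goods (Theorem~\ref{thm:lower}). In terms of the ratio $\rho$ of the largest to the smallest entitlement, $\lceil\rho\rceil$ donors always suffice, and $\lceil\rho\rceil-1$ can be necessary when there are many agents.

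\item \textbf{One donor suffices} for arbitrary entitlements in the following classes. In polynomial time we compute an allocation that is
\begin{itemize}
\item PropMX for restricted mixed goods, and also Pareto-optimal if the pure bads are identical (Theorem~\ref{thm:rmg});
\item PropMX$_0$ for identically ordered goods (Theorem~\ref{thm:ido}).
\end{itemize}
For general goods, deciding whether a PropMX allocation exists is strongly NP-complete (Theorem~\ref{thm:hard}).

\item If the entitlements are equal and some agent values $M$ positively, there is a \textbf{lottery} over PropMX$_0$ allocations that is proportional in expectation. For every unequal entitlement vector this fails on some goods instance, even with coalitions of any size (Theorem~\ref{thm:lottery}).
\end{itemize}

Theorem~\ref{thm:main} has as special cases the existence of PropM allocations of goods~\cite{BGGS}, of weighted PropX allocations of strictly costly bads~\cite{LLW}, and of the PropMX allocations of~\cite{LMM}. Its proof uses none of these results.

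The algorithm serves one agent per round by an auction. Giving each item to its highest bidder comes from the bid-and-take algorithm of Li, Li and Wu~\cite{LLW}. Trimming a bundle until it is minimal is a standard step in work on envy-freeness up to any good (EFX)~\cite{CKMS}. Our addition is a \emph{debt} for each agent, which records how much the earlier bundles exceeded their owners' shares in her eyes. An agent's bids rise with her debt. Later winners then take less in her eyes, so that old debt decays geometrically.

\subsection{Other Related Work}

\paragraph{Relaxations of proportionality.}
For goods and equal entitlements, Kobayashi and Mahara~\cite{KM} strengthen PropM by averaging the least good over the other bundles. Li, Sun and Wang~\cite{LSW} study both notions for orientations of graphs. Garg and Sharma~\cite{GS} extend many fairness notions, PropM among them, to entitlements and to a mixed manna, and give implications and infeasibility examples. For bads, weighted PropX is incompatible with Pareto-optimality~\cite{AL}.

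\paragraph{Entitlements.}
Weighted envy-freeness up to one item is achievable for a mixed manna~\cite{Teh,LLTZ}, whereas weighted EFX can fail for goods~\cite{HSY}. Chakraborty et al.~\cite{CISZ,CSS} show that weighted relaxations must trade off agents with large and small entitlements. Our lower bound uses the same kind of profile as theirs, with one large agent and many small ones. We also borrow from them the use of Jefferson's apportionment rule (Section~\ref{sec:rmg}). The factor $\max\{1,w_i/w_h\}$ in Theorem~\ref{thm:main} is the one that appears in weak weighted envy-freeness~\cite{CISZ}.

\paragraph{Lotteries.}
For goods, proportionality in expectation is compatible with Prop1 in every outcome, for equal~\cite{BEF} and for unequal~\cite{HSV} entitlements. Reducing the existence of a lottery to a deterministic statement by duality is standard; see~\cite{PV} for a recent use.

\subsection{Organization}

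Section~\ref{sec:prelim} defines the fairness notions. Section~\ref{sec:general} treats general instances, and Section~\ref{sec:exact} treats the classes in which one donor suffices. Section~\ref{sec:lottery} concerns lotteries, and Section~\ref{sec:discussion} lists open questions. The lower bound and the hardness result are proved in Appendix~\ref{app:counter}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Problem instance.}
An instance has a set $N=[n]$ of $n\ge2$ agents, a set $M$ of $m$ items, values $v_{ij}\in\mathbb R$, and entitlements $w_i>0$ with $\sum_i w_i=1$. Statements about running time assume rational input. We write $v_i(S)=\sum_{j\in S}v_{ij}$, $w(D)=\sum_{h\in D}w_h$, $w_{\min}=\min_i w_i$, and $S-j$ for $S\setminus\{j\}$. Item $j$ is a \emph{good} for $i$ if $v_{ij}\ge0$, and a \emph{bad} for $i$ otherwise. The \emph{share} of agent $i$ is $\prop_i=w_iv_i(M)$.

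\paragraph{Partitioning the mixed manna.}
Let $\eta_j=\max_i v_{ij}$. As in~\cite{LMM}, we split $M$ into the \emph{mixed goods} $M^+$, the \emph{dummy bads} $M^0$ and the \emph{pure bads} $M^-$, according to whether $\eta_j$ is positive, zero or negative.

\paragraph{Instance types.}
An instance is \emph{positive} if $v_i(M)>0$ for some agent $i$, and \emph{non-positive} otherwise. It is \emph{separable} if each item is a good for everyone or a bad for everyone. In particular, a \emph{goods instance}, in which all values are non-negative, is separable.

An instance has \emph{restricted mixed goods} if each $j\in M^+$ has a value $v_j>0$ such that every agent has $v_{ij}=v_j$ or $v_{ij}\le0$. It has \emph{identical pure bads} if all agents agree on the value of each item of $M^-$.

An instance has \emph{identically ordered (IDO) goods} if it comes with an ordering of $M$ such that, for every agent $i$,
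\begin{equation}\label{eq:ido}
j \text{ precedes } j' \text{ and } v_{ij'}\ge0 \quad\Longrightarrow\quad v_{ij}\ge v_{ij'}.
\end{equation}
This covers instances in which all agents rank all items alike. It also covers separable instances with commonly ranked goods and arbitrary bads.

\paragraph{Allocation.}
An allocation $\x=(\x_1,\dots,\x_n)$ is a partition of $M$ into possibly empty bundles. It is \emph{Pareto-optimal} (PO) if no allocation is weakly better for all agents and strictly better for one. An allocation that gives each item $j$ to an agent valuing it at $\eta_j$ maximizes $\sum_i v_i(\x_i)$, and is therefore PO.

\paragraph{Fairness notions.}
For $S\subseteq M$, let
\[
\mu_i(S)=\min\{v_{ij}: j\in S,\ v_{ij}>0\},\qquad
\mu^0_i(S)=\min\{v_{ij}: j\in S,\ v_{ij}\ge0\},
\]
where the minimum of an empty set is $0$. Note that $0\le\mu_i^0(S)\le\mu_i(S)$. Let $d_i(\x)=\max_{h\ne i}\mu_i(\x_h)$.

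\begin{definition}[PropMX]\label{def:propmx}
An allocation $\x$ is PropMX if every agent $i$ satisfies at least one of the following:
\begin{enumerate}
\item[(i)] $v_i(\x_i)+d_i(\x)\ge\prop_i$;
\item[(ii)] $\x_i$ contains a bad for $i$, and $v_i(\x_i-c)\ge\prop_i$ for every such bad $c$.
\end{enumerate}
It is PropMX$_0$ if the same holds with $\mu_i^0$ in place of $\mu_i$.
\end{definition}

This is the definition of~\cite{LMM} with weighted shares. We make explicit that (ii) requires a bad, since otherwise it would hold vacuously in every allocation of goods.

\begin{definition}[Coalitional PropMX]\label{def:cpropmx}
Let $\gamma>0$. A coalition $D\subseteq N-i$ is \emph{$\gamma$-small} for $i$ if $D=\emptyset$, or if $w(D-h)<\gamma w_i$ for some $h\in D$. An allocation $\x$ is $\gamma$-CPropMX if every agent $i$ satisfies (ii) or
\begin{enumerate}
\item[(i$'$)] $v_i(\x_i)+\sum_{h\in D}\mu_i(\x_h)\ge\prop_i$ for some coalition $D$ that is $\gamma$-small for $i$.
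\end{enumerate}
It is $\gamma$-CPropMX$_0$ if the same holds with $\mu_i^0$ in place of $\mu_i$. The members of $D$ are the \emph{donors} of $i$. We omit $\gamma$ when $\gamma=1$.
\end{definition}

\paragraph{Relating the fairness properties.}
Each notion with subscript $0$ implies the one without. Every singleton is $\gamma$-small, so PropMX implies $\gamma$-CPropMX for all $\gamma>0$. The next lemma gives a partial converse.

\begin{lemma}\label{lem:size}
A coalition that is small for $i$ has at most $\min\{n-1,\lceil w_i/w_{\min}\rceil\}$ members. In particular, if $n=2$ or the entitlements are equal, then CPropMX$_0$ coincides with PropMX$_0$, and CPropMX with PropMX.
\end{lemma}
\begin{proof}
If $w(D-h)<w_i$, then $|D|-1<w_i/w_{\min}$, and so $|D|\le\lceil w_i/w_{\min}\rceil$. Also $i\notin D$.
\end{proof}

We will use the following lemma to turn a decaying debt into a small coalition.

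\begin{lemma}\label{lem:decay}
Let $t\ge1$, $a_1,\dots,a_t\in(0,1]$ and $y_1,\dots,y_t\ge0$. Suppose that $z_0=0$ and $z_s\le(1-a_s)z_{s-1}+y_s$ for $s\in[t]$. Then:
\begin{enumerate}
\item[(a)] $z_t\le\max_s y_s/a_s$;
\item[(b)] there are $J\subseteq[t]$ and $\ell\in J$ with $\sum_{s\in J-\ell}a_s<1$ and $z_t\le\sum_{s\in J}y_s$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $c_s=\prod_{r=s+1}^t(1-a_r)\in[0,1]$ for $0\le s\le t$. Unrolling the recursion and using $a_sc_s=c_s-c_{s-1}$ gives
\[
z_t\le\sum_{s=1}^t c_sy_s,\qquad \sum_{s=1}^t a_sc_s=1-c_0\le1 .
\]
Part (a) follows at once. For (b), if $\sum_s a_s<1$, take $J=[t]$ and any $\ell$. Otherwise, list the indices in non-increasing order of $y_s/a_s$. Let $J$ be the shortest prefix with $\sum_{s\in J}a_s\ge1$, let $\ell$ be its last index, and let $\tau=y_\ell/a_\ell$. Then $\sum_{s\in J-\ell}a_s<1$, and
\begin{align*}
\sum_{s}c_sy_s-\sum_{s\in J}y_s
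&=\sum_{s\notin J}c_sy_s-\sum_{s\in J}(1-c_s)y_s\\
&\le\tau\Big(\sum_{s\notin J}c_sa_s-\sum_{s\in J}(1-c_s)a_s\Big)
=\tau\Big(\sum_s a_sc_s-\sum_{s\in J}a_s\Big)\le0.\qedhere
\end{align*}
\end{proof}

\section{CPropMX$_0$ for General Instances}\label{sec:general}

In this section we place no restriction on the values or the entitlements. We show that:

\begin{theorem}\label{thm:main}
For every additive mixed manna with arbitrary entitlements, a CPropMX$_0$ allocation $\x$ can be computed in polynomial time. More precisely:
\begin{enumerate}
\item[(a)] If the instance is positive, every agent $i$ has a small coalition $D_i$ with
\[
v_i(\x_i)+\sum_{h\in D_i}\mu_i^0(\x_h)\ge\prop_i,
\]
and each $h\in D_i$ satisfies $v_i(\x_h)>w_hv_i(M)$. In addition,
\[
v_i(\x_i)+\max_{h\ne i}\Big(\max\{1,w_i/w_h\}\cdot\mu_i^0(\x_h)\Big)\ge\prop_i .
\]
\item[(b)] If the instance is non-positive, every agent receives her share or satisfies condition (ii). Hence $\x$ is PropMX$_0$.
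\end{enumerate}
\end{theorem}

Thus an agent only calls on donors who, in her eyes, received more than their own shares. Moreover, no instance needs both the addition of goods and the removal of bads. This split is similar in spirit to the division into positive and negative problems for a divisible mixed manna~\cite{BMSY}. We prove the two parts in turn.

\subsection{Positive Instances}\label{sec:positive}

An agent with $v_i(M)\le0$ gets the empty bundle, which meets her share, so (a) holds for her with $D_i=\emptyset$. The other agents form the initial set $A$ of \emph{active} agents. Our fairness conditions are unchanged when a valuation is multiplied by a positive number, so we assume $v_i(M)=1$ and $\prop_i=w_i$ for these agents.

Algorithm~\ref{alg:positive} keeps the set $R$ of unallocated items and a debt $\delta_i\ge0$ for each active agent. Agent $i$ is prepared to leave with value $w_i-\delta_i$. Her bids $u_{ij}$ are scaled so that a bundle of this value has total bid $w_i$. We write $u_i(S)=\sum_{j\in S}u_{ij}$.

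\begin{algorithm}[ht]
\caption{CPropMX$_0$ for Positive Instances}\label{alg:positive}
\textbf{Input:} Positive instance, with $v_i(M)=1$ whenever $v_i(M)>0$\\
\textbf{Output:} Allocation $\x$
\begin{algorithmic}[1]
\State $\x\gets(\emptyset,\dots,\emptyset)$; \ $R\gets M$; \ $A\gets\{i: v_i(M)>0\}$; \ $\delta_i\gets0$ for $i\in A$
\While{$|A|\ge2$}
  \If{some $k\in A$ has $\delta_k\ge w_k$}\label{line:first}
    \State Pick such a $k$, and let $S\gets\emptyset$
  \Else
    \State $u_{ij}\gets v_{ij}/(1-\delta_i/w_i)$ for $i\in A$, $j\in R$ \Comment{Bids}
    \State Partition $R$ into $(T_i)_{i\in A}$, placing each $j$ with an agent maximizing $u_{ij}$
    \State Pick $k\in A$ with $u_k(T_k)\ge w_k$, and let $S\gets T_k$\label{line:pick}
    \While{some $g\in S$ has $v_{kg}\ge0$ and $u_k(S-g)\ge w_k$}\label{line:trim}
      \State $S\gets S-g$\label{line:last}
    \EndWhile
  \EndIf
  \State $\x_k\gets S$; \ $R\gets R\setminus S$; \ $A\gets A-k$ \Comment{$k$ leaves}
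  \State $\delta_i\gets\max\{0,\ \delta_i+v_i(S)-w_k\}$ for $i\in A$\label{line:debt}
\EndWhile
\State Give $R$ to the only agent in $A$
\State \Return $\x$
\end{algorithmic}
\end{algorithm}

We call an iteration of the outer loop a \emph{round}. We first show that every round can be carried out, and that an agent's debt bounds her shortfall.

\begin{lemma}\label{lem:invariant}
Initially and after every round,
\begin{equation}\label{eq:inv}
v_i(R)\ge w(A)-\delta_i\qquad\text{for all } i\in A.
\end{equation}
The agent $k$ in Line~\ref{line:pick} always exists. Every initially active agent $i$ gets value at least $w_i-\delta_i$, where $\delta_i$ is her debt when she receives her bundle.
\end{lemma}
\begin{proof}
Initially $v_i(R)=1\ge w(A)$. Suppose that $k$ leaves with $S$, and that the debt of $i$ changes from $\delta_i$ to $\delta_i'$. Then
\[
v_i(R\setminus S)\ge w(A-k)-\big(\delta_i+v_i(S)-w_k\big)\ge w(A-k)-\delta_i',
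\]
so \eqref{eq:inv} is preserved.

When Line~\ref{line:pick} is reached, $0\le\delta_i<w_i$ for all $i\in A$. Fix any $i\in A$. Since $w(A)\ge w_i$, inequality \eqref{eq:inv} gives $v_i(R)\ge w(A)(1-\delta_i/w_i)$, that is, $u_i(R)\ge w(A)$. Hence
\[
\sum_{h\in A}u_h(T_h)=\sum_{j\in R}\max_{h\in A}u_{hj}\ge u_i(R)\ge\sum_{h\in A}w_h,
\]
and some $k$ has $u_k(T_k)\ge w_k$.

For the last claim, an agent chosen because $\delta_k\ge w_k$ gets $0\ge w_k-\delta_k$. An agent chosen in Line~\ref{line:pick} gets a set with $u_k(S)\ge w_k$, which means $v_k(S)\ge w_k-\delta_k$. The last agent is covered by \eqref{eq:inv}.
\end{proof}

Next we bound the growth of the debts. A round adds at most the value of one least good, and any round that raises a debt first shrinks the old one.

\begin{lemma}\label{lem:debt}
Consider a round in which $k$ leaves with $S$, and the debt of another active agent $i$ changes from $\delta_i$ to $\delta_i'$. If $v_i(S)\le w_k$, then $\delta_i'\le\delta_i$. If $v_i(S)>w_k$, then
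\[
\delta_i'\le\big(1-\min\{1,w_k/w_i\}\big)\,\delta_i+\mu_i^0(S).
\]
\end{lemma}
\begin{proof}
The first claim is immediate from Line~\ref{line:debt}. Suppose that $v_i(S)>w_k$. Then $S$ contains a good for $i$. In particular $S\neq\emptyset$, so $S$ was obtained by trimming $T_k$, and $u_{ij}\le u_{kj}$ for all $j\in S$.

Let $g\in S$ be an item with $v_{ig}=\mu_i^0(S)$. Since $u_{kg}\ge u_{ig}\ge0$, the item $g$ is a good for $k$ as well. The loop in Line~\ref{line:trim} ended with $g$ still in $S$, so
\[
u_i(S-g)\le u_k(S-g)<w_k .
\]
Multiplying by $1-\delta_i/w_i>0$ gives $v_i(S)-\mu_i^0(S)<w_k-(w_k/w_i)\delta_i$. Therefore
\[
\delta_i'=\delta_i+v_i(S)-w_k<(1-w_k/w_i)\,\delta_i+\mu_i^0(S),
\]
and the claim follows because $\delta_i\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Fix an initially active agent $i$. Let $h_1,\dots,h_t$ be, in order of departure, the agents $h$ who leave before $i$ and have $v_i(\x_h)>w_h$. If $t=0$, the debt of $i$ stays $0$ by Lemma~\ref{lem:debt}. She then gets her share by Lemma~\ref{lem:invariant}, and we take $D_i=\emptyset$.

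Otherwise, let $z_0=0$, let $z_s$ be the debt of $i$ just after $h_s$ leaves, and put
\[
a_s=\min\{1,w_{h_s}/w_i\},\qquad y_s=\mu_i^0(\x_{h_s}).
\]
The debt does not increase in any other round. Hence Lemma~\ref{lem:debt} gives $z_s\le(1-a_s)z_{s-1}+y_s$, and Lemma~\ref{lem:invariant} gives $v_i(\x_i)+z_t\ge w_i$.

Take $J$ and $\ell$ from Lemma~\ref{lem:decay}(b), and let $D_i=\{h_s:s\in J\}$. Then $v_i(\x_i)+\sum_{h\in D_i}\mu_i^0(\x_h)\ge w_i$. Since $\sum_{s\in J-\ell}a_s<1$, each $a_s$ in this sum is below $1$ and so equals $w_{h_s}/w_i$. Thus $w(D_i-h_\ell)<w_i$, and $D_i$ is small. The second inequality in (a) follows from Lemma~\ref{lem:decay}(a), because $1/a_s=\max\{1,w_i/w_{h_s}\}$.

There are at most $n-1$ rounds, each with at most $m$ trimming steps. Each debt is a signed sum of at most $m+n$ values and entitlements, so all numbers have polynomial length. Hence the algorithm runs in polynomial time.
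\end{proof}

\subsection{Non-Positive Instances}

In a non-positive instance no debts are needed. An agent who takes on slightly more than her share of the burden only helps those who remain, as in bid-and-take for bads~\cite{LLW}.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
If some agent has $v_i(M)=0$, we give her all of $M$. Everyone then has value $0$, which meets her share. Otherwise we scale so that $v_i(M)=-1$ for all $i$. Starting from $A=N$ and $R=M$, we repeat the following steps.
\begin{enumerate}
\item Partition $R$ into $(T_i)_{i\in A}$, placing each item with an agent of $A$ who values it the most.
\item If $v_i(T_i)\ge-w_i$ for all $i\in A$, give $T_i$ to each $i\in A$ and stop.
\item Otherwise pick $k$ with $v_k(T_k)<-w_k$, and let $S=T_k$. While $S$ contains a bad $c$ for $k$ with $v_k(S-c)<-w_k$, delete $c$ from $S$. Give $S$ to $k$, and remove $k$ from $A$ and $S$ from $R$.
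\end{enumerate}
An agent served in Step~2 receives her share. An agent $k$ served in Step~3 has $v_k(S)<-w_k<0$, so $S$ contains a bad for her. By the stopping rule she satisfies (ii).

It remains to see that all items are allocated. We claim that $v_i(R)\ge-w(A)$ for all $i\in A$ throughout. This holds initially. Step~3 preserves it, since $S\subseteq T_k$ implies $v_i(S)\le v_k(S)<-w_k$. If $A=\{i\}$, then $T_i=R$ and $v_i(R)\ge-w_i$. So the procedure stops in Step~2 after at most $n$ iterations.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\subsection{Optimality of the Coalition Bound}

The coalitions in Theorem~\ref{thm:main} cannot be made smaller by any constant factor. We prove the following in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
Each of the following holds for some goods instance with strictly positive values.
\begin{enumerate}
\item[(a)] For any given $\gamma\in(0,1)$ and suitable entitlements, no allocation is $\gamma$-CPropMX.
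\item[(b)] For any given entitlements with $\max_i w_i>2/n$, no allocation is PropMX.
\item[(c)] For any given $\rho\ge1$, all large enough $n$, and suitable entitlements with $\max_i w_i/w_{\min}=\rho$, every allocation has an agent who cannot reach her share with fewer than $\lceil\rho\rceil-1$ donors.
\end{enumerate}
\end{theorem}

By Theorems~\ref{thm:main} and~\ref{thm:lower}(a), $\gamma$-CPropMX allocations exist for all instances if and only if $\gamma\ge1$. By part (b), the existence theorem of~\cite{LMM} for separable instances does not extend to arbitrary entitlements.

\section{PropMX for Restricted Mixed Goods and IDO Goods}\label{sec:exact}

The instances behind Theorem~\ref{thm:lower} contain goods that one agent prizes and another values only slightly, and the agents rank the goods differently. We now show that one donor suffices in two classes that exclude such instances.

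\subsection{Restricted Mixed Goods}\label{sec:rmg}

\begin{theorem}\label{thm:rmg}
Given an instance with restricted mixed goods and arbitrary entitlements, a PropMX allocation can be computed in polynomial time. If the pure bads are identical, an allocation that is PropMX and PO can be computed in polynomial time.
\end{theorem}

Let $v_i^+(S)=\sum_{j\in S}\max\{0,v_{ij}\}$, $G_i=v_i^+(M)$ and $B_i=-v_i(M^-)$. Note that $v_i(M)\le G_i-B_i$. We first allocate $M^+\cup M^0$ using auxiliary entitlements $e$, which we choose later.

\begin{algorithm}[ht]
\caption{Allocating $M^+\cup M^0$ for Restricted Mixed Goods}\label{alg:rmg}
\textbf{Input:} Instance with restricted mixed goods; numbers $e_i>0$ with $\sum_i e_i=1$\\
\textbf{Output:} Allocation $\x$ of $M^+\cup M^0$
\begin{algorithmic}[1]
\State $\x\gets(\emptyset,\dots,\emptyset)$
\For{$j\in M^+$ in non-increasing order of $v_j$}
  \State Among the agents with $v_{ij}>0$, give $j$ to one minimizing $(v_i(\x_i)+v_j)/e_i$
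\EndFor
\State Give each $j\in M^0$ to an agent who values it at $0$
\State \Return $\x$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:jefferson}
The output of Algorithm~\ref{alg:rmg} satisfies $v_i(\x_i)+d_i(\x)\ge e_iG_i$ for every agent $i$.
\end{lemma}
\begin{proof}
Suppose that $v_i(\x_i)<e_iG_i$. We have $v_i(\x_i)=v_i^+(\x_i)$ and $\sum_h v_i^+(\x_h)=G_i$, so some $h\ne i$ has $v_i^+(\x_h)>e_hG_i$. Let $j$ be the last item given to $h$ that $i$ values positively. By the order of the items, $v_j=\mu_i(\x_h)\le d_i(\x)$.

Let $L_h$ and $L_i$ be the values of $h$ and $i$ for their own bundles just before $j$ was assigned. Agent $h$ values each mixed good $j'$ in her bundle at $v_{j'}$, so $v_i^+(\x_h)\le L_h+v_j$. Since $i$ was a candidate for $j$,
\[
G_i<\frac{L_h+v_j}{e_h}\le\frac{L_i+v_j}{e_i}\le\frac{v_i(\x_i)+d_i(\x)}{e_i}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rmg}]
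Adding pure bads to the bundles does not change any $d_i(\x)$. We consider the two statements separately.

\emph{General pure bads.} By Theorem~\ref{thm:main}(b), we may assume that the instance is positive. Among the agents with $G_i>0$, let $k$ minimize $B_i/G_i$, and let $\beta$ be the minimum. Then $0\le\beta<1$. Every agent has $B_i\ge\beta G_i$, and hence
\[
\prop_i\le(1-\beta)w_iG_i .
\]
Run Algorithm~\ref{alg:rmg} with $e_k=(1-\beta)w_k+\beta$ and $e_i=(1-\beta)w_i$ for $i\ne k$. Then give all of $M^-$ to $k$, which costs her $\beta G_k$. By Lemma~\ref{lem:jefferson}, every agent now has $v_i(\x_i)+d_i(\x)\ge(1-\beta)w_iG_i\ge\prop_i$.

\emph{Identical pure bads.} Run Algorithm~\ref{alg:rmg} with $e=w$. Then take the pure bads from most to least costly, and give each to an agent whose current value is at least her share. Such an agent exists. Indeed, every item allocated so far is held by an agent who values it at $\eta_j$, and every unallocated item has $\eta_j<0$, so
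\[
\sum_i v_i(\x_i)\ge\sum_{j\in M}\eta_j\ge\sum_i w_iv_i(M)=\sum_i\prop_i .
\]
An agent who receives no pure bad satisfies (i), by Lemma~\ref{lem:jefferson} and $w_iG_i\ge\prop_i$. Any other agent had her share before receiving her last pure bad, and all her other bads are at least as costly. She therefore satisfies (ii). Each item goes to an agent valuing it at $\eta_j$, so the allocation is PO.
\end{proof}

Here PropMX cannot be strengthened to PropMX$_0$, even when all values are $0$ or $1$ (Appendix~\ref{app:lower}).

\subsection{IDO Goods}

With IDO goods, the first agent to reach her share can act as the donor for everyone.

\begin{theorem}\label{thm:ido}
Given an instance with IDO goods and arbitrary entitlements, a PropMX$_0$ allocation can be computed in polynomial time.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:main}(b), we may assume that the instance is positive. Let $A=\{i:v_i(M)>0\}$, and scale so that $v_i(M)=1$ for $i\in A$. The agents outside $A$ get nothing.

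\emph{Phase 1.} Give each item that is a bad for all of $A$ to an agent of $A$ who values it the most. Then go through the other items in the IDO order, giving each to an agent of $A$ who values it the most, until some $k\in A$ has $v_k(\x_k)\ge w_k$. This must happen, because allocating all items in this way would give $\sum_{h\in A}v_h(\x_h)\ge1\ge w(A)$. Let $g$ be the last item given to $k$, and put $p_i=\max\{0,v_{ig}\}$.

\emph{Phase 2.} Call $i\in A-k$ \emph{needy} while $v_i(\x_i)+p_i<w_i$. Allocate each remaining item by the first of these rules that applies:
\begin{enumerate}
\item[(R1)] if it is a good for some needy agent, give it to a needy agent who values it the most;
\item[(R2)] if it is a good for some agent of $A-k$, give it to such an agent;
\item[(R3)] give it to $k$.
\end{enumerate}
Each item in Phase 2 is a good for its recipient. So $k$ keeps her share, and an agent who is not needy never becomes needy.

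Let $i\in A-k$. Every good for $i$ in $\x_k$ is $g$ or precedes $g$, so \eqref{eq:ido} gives $\mu_i^0(\x_k)\ge p_i$. It therefore suffices to show that $i$ is not needy at the end. Suppose that she is, so that she was needy throughout Phase 2.

Let $\y_h$ be $\x_h$ without the items assigned by (R2) and (R3). Those items are bads for $i$, so $v_i(\x_h)\le v_i(\y_h)$. Also $v_{ij}\le v_{hj}$ for all $j\in\y_h$. For agent $k$ this gives
\[
v_i(\x_k)\le v_k(\y_k-g)+v_{ig}<w_k+p_i .
\]
Now let $h\in A\setminus\{i,k\}$. Her value is below $w_h$ after Phase 1. Whenever she gets an item $j$ by (R1), she is needy, so she has received nothing by (R2). Moreover $v_{hj}\le p_h$ by \eqref{eq:ido}, so her value stays below $w_h$ at that step. Hence $v_i(\x_h)\le v_h(\y_h)<w_h$. Summing over all bundles,
\[
1=v_i(M)<v_i(\x_i)+p_i+w(A-i)\le v_i(\x_i)+p_i+1-w_i ,
\]
which contradicts the assumption that $i$ is needy.
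\end{proof}

\section{Lotteries over PropMX Allocations}\label{sec:lottery}

A lottery over allocations is \emph{ex-ante proportional} if $\mathbb E[v_i(\x_i)]\ge\prop_i$ for every agent $i$. The debts of Section~\ref{sec:positive} also let us determine the entitlements for which this is compatible with PropMX.

\begin{theorem}\label{thm:lottery}
Every positive instance with equal entitlements has an ex-ante proportional lottery over PropMX$_0$ allocations. For every unequal entitlement vector, some goods instance has no ex-ante proportional lottery over $\gamma$-CPropMX allocations, for any $\gamma>0$.
\end{theorem}
\begin{proof}
The second statement is proved in Appendix~\ref{app:lower}. For the first, scale the values as in Section~\ref{sec:positive}. By the minimax theorem, it suffices to find, for each $\lambda\in\mathbb R^n_{\ge0}$, a PropMX$_0$ allocation with
\begin{equation}\label{eq:surplus}
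\sum_i\lambda_i\big(v_i(\x_i)-\prop_i\big)\ge0 .
\end{equation}
Say that an active agent $i$ \emph{claims} $S$ if $v_i(S)\ge1/n-\delta_i$. Run Algorithm~\ref{alg:positive} with Lines~\ref{line:first}--\ref{line:last} replaced by the following rule. Let $S$ be an inclusion-minimal subset of $R$ that is claimed by some active agent. Among the agents who claim $S$, let $k$ maximize $\lambda_k(v_k(S)-1/n)$.

The proof of \eqref{eq:inv} did not depend on the choice of $k$ and $S$. So every active agent claims $R$, the rule is well defined, and each initially active agent gets value at least $1/n-\delta_i$.

Consider an agent $i$ who remains active after a round. If $v_i(S)\le1/n$, her debt does not increase. Otherwise $S$ contains a good for her. Let $g$ be a least valuable one. Minimality gives $v_i(S-g)<1/n-\delta_i$, so her new debt is less than $\mu_i^0(S)$. Her debt thus never exceeds $\max_{h\ne i}\mu_i^0(\x_h)$, and the allocation is PropMX$_0$.

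Let $\sigma$ be the sum of $\lambda_h(v_h(\x_h)-1/n)$ over the agents who have left. We show that $\sigma\ge\lambda_i\delta_i$ for all active $i$. This holds initially. Using primes for the values after a round, we have
\[
\sigma'=\sigma+\lambda_k\big(v_k(S)-1/n\big)\ge\lambda_k\big(\delta_k+v_k(S)-1/n\big)\ge0 .
\]
If $i$ does not claim $S$, then $\delta_i'=0$, and we are done. If she does, the choice of $k$ gives
\[
\sigma'\ge\lambda_i\delta_i+\lambda_i\big(v_i(S)-1/n\big)=\lambda_i\delta_i' .
\]
Finally, the last agent $i$ contributes at least $-\lambda_i\delta_i\ge-\sigma$ to \eqref{eq:surplus}. The agents who were never active contribute non-negative terms. This proves \eqref{eq:surplus}.
\end{proof}

A goods instance is either positive or has all values zero. Hence such lotteries exist for all goods instances exactly when the entitlements are equal.

\section{Discussion}\label{sec:discussion}

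We showed that PropMX extends to every additive mixed manna with arbitrary entitlements once the single donor is replaced by a coalition of about the agent's own entitlement, and that no smaller constant fraction of her entitlement will do. The extension has a cost. Under unequal entitlements CPropMX does not imply Prop1, and the instance in Appendix~\ref{app:lower} shows that the two cannot always be achieved together.

Our bound is optimal in the worst case over entitlement vectors, but we have not determined the best bound for each vector. The worst-case number of donors for a ratio $\rho$ is $\lceil\rho\rceil-1$ or $\lceil\rho\rceil$. In particular, it remains open whether PropMX allocations always exist when $1<\rho\le2$. It would also be interesting to know whether $O(1+nw_i)$ donors always suffice for agent $i$, which would match Lemma~\ref{lem:lower} up to constants.

\begin{thebibliography}{99}\small
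\bibitem{AL} H. Aziz and B. Li. On the incompatibility of weighted PROPX and Pareto optimality for indivisible chores. arXiv:2608.16130, 2026.
\bibitem{AMS} H. Aziz, H. Moulin, and F. Sandomirskiy. A polynomial-time algorithm for computing a Pareto optimal and almost proportional allocation. \emph{Operations Research Letters}, 48(5), 2020.
\bibitem{BEF} M. Babaioff, T. Ezra, and U. Feige. On best-of-both-worlds fair-share allocations. In \emph{WINE}, 2022.
\bibitem{BGGS} A. Baklanov, P. Garimidi, V. Gkatzelis, and D. Schoepflin. PROPm allocations of indivisible goods to multiple agents. In \emph{IJCAI}, 2021.
\bibitem{BMSY} A. Bogomolnaia, H. Moulin, F. Sandomirskiy, and E. Yanovskaya. Competitive division of a mixed manna. \emph{Econometrica}, 85(6), 2017.
\bibitem{CISZ} M. Chakraborty, A. Igarashi, W. Suksompong, and Y. Zick. Weighted envy-freeness in indivisible item allocation. In \emph{AAMAS}, 2020.
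\bibitem{CSS} M. Chakraborty, E. Segal-Halevi, and W. Suksompong. Weighted fairness notions for indivisible items revisited. In \emph{AAAI}, 2022.
\bibitem{CKMS} B. R. Chaudhury, T. Kavitha, K. Mehlhorn, and A. Sgouritsa. A little charity guarantees almost envy-freeness. In \emph{SODA}, 2020.
\bibitem{GS} J. Garg and E. Sharma. Exploring relations among fairness notions in discrete fair division. arXiv:2502.02815, 2025.
\bibitem{HSY} M. Hajiaghayi, M. Springer, and H. Yami. Almost envy-free allocations of indivisible goods or chores with entitlements. arXiv:2305.16081, 2023.
\bibitem{HSV} M. Hoefer, M. Schmalhofer, and G. Varricchio. Best of both worlds: Agents with entitlements. arXiv:2209.03908, 2022.
\bibitem{KM} Y. Kobayashi and R. Mahara. Proportional allocation of indivisible goods up to the least valued good on average. In \emph{ISAAC}, 2022.
\bibitem{LLW} B. Li, Y. Li, and X. Wu. Almost (weighted) proportional allocations for indivisible chores. In \emph{WWW}, 2022.
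\bibitem{LSW} B. Li, A. Sun, and R. Wang. Settling PROPm and PROPavg in graphical resource allocation. arXiv:2610.10336, 2026.
\bibitem{LLTZ} Z. Lin, S. Liu, B. Tao, and S. Zhou. Almost envy-freeness for additive mixed manna with entitlements: Deterministic and randomized guarantees. arXiv:2609.02724, 2026.
\bibitem{LMM} V. Livanos, R. Mehta, and A. Murhekar. (Almost) envy-free, proportional and efficient allocations of an indivisible mixed manna. arXiv preprint, February 2022.
\bibitem{PV} S. Panchapakesan and R. Vaish. Best-of-both-worlds fair division via subsidies. arXiv:2610.14994, 2026.
\bibitem{Teh} N. Teh. Weighted fair division of indivisible mixed manna. arXiv:2609.01580, 2026.
\end{thebibliography}

\appendix
\section{Counterexamples}\label{app:counter}

\subsection{Non-Existence for Smaller Coalitions}\label{app:lower}

Fix entitlements $w$, labeled so that $w_n$ is the largest, and let $0<\varepsilon<w_{\min}/n$. The instance $I(w)$ has $n$ goods with the following values:
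\[
\begin{array}{|c|c|c|c|c|c|}
\hline
 & g_1 & g_2 & \cdots & g_{n-1} & g_n\\ \hline
1 & 1 & \varepsilon & \cdots & \varepsilon & \varepsilon\\
2 & \varepsilon & 1 & \cdots & \varepsilon & \varepsilon\\
\vdots & \vdots & \vdots & \ddots & \vdots & \vdots\\
n-1 & \varepsilon & \varepsilon & \cdots & 1 & \varepsilon\\
n & 1 & 1 & \cdots & 1 & 1\\ \hline
\end{array}
\]
There are no bads, so condition (ii) never applies.

\begin{lemma}\label{lem:lower}
Let $\x$ be an allocation of $I(w)$ in which every agent $k<n$ satisfies $v_k(\x_k)+\sum_{h\ne k}\mu_k(\x_h)\ge\prop_k$. Then $v_n(\x_n)\le1$, and agent $n$ needs at least $nw_n-1$ donors to reach her share.
\end{lemma}
\begin{proof}
Suppose that $|\x_n|\ge2$. Then $\x_n$ contains some $g_k$ with $k<n$ and at least one more good, so $\mu_k(\x_n)=\varepsilon\le v_k(\x_n-g_k)$. For all other bundles, $\mu_k(\x_h)\le v_k(\x_h)$. Hence
\[
v_k(\x_k)+\sum_{h\ne k}\mu_k(\x_h)\le v_k(M-g_k)=(n-1)\varepsilon<w_k\le\prop_k,
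\]
a contradiction. So $v_n(\x_n)\le1$. The share of agent $n$ is $nw_n$, and each donor contributes at most $1$.
\end{proof}

If the hypothesis of Lemma~\ref{lem:lower} fails, then some agent cannot reach her share with any coalition. We may therefore assume below that it holds.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For (b), if $w_n>2/n$, then agent $n$ needs more than one donor.

For (a) and (c), let $w$ be proportional to $(1,\dots,1,\rho)$. Then $nw_n=n\rho/(n-1+\rho)$, which tends to $\rho$ as $n$ grows. For large $n$ we have $nw_n>\lceil\rho\rceil-1$. So agent $n$ needs more than $\lceil\rho\rceil-2$ donors, which proves (c).

For (a), choose $\rho\ge2/(1-\gamma)$ and $n$ large as above. Any coalition $D$ that suffices for agent $n$ has $|D|\ge\rho-1>0$. For every $h\in D$,
\[
w(D-h)=(|D|-1)\,\frac{w_n}{\rho}\ge\Big(1-\frac2\rho\Big)w_n\ge\gamma w_n ,
\]
so $D$ is not $\gamma$-small.
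\end{proof}

The same instance has three further consequences.
\begin{itemize}
\item If the entitlements are unequal, then $\prop_n=nw_n>1$, while $v_n(\x_n)\le1$ in every $\gamma$-CPropMX allocation. This proves the second statement of Theorem~\ref{thm:lottery}.
\item If $w_n>2/n$, then in any $\gamma$-CPropMX allocation one more good leaves agent $n$ below her share. So no such allocation is Prop1.
\item The proof of Lemma~\ref{lem:lower} also works with $\varepsilon=0$ and $\mu_k^0$ in place of $\mu_k$. So if $w_n>2/n$, a PropMX$_0$ allocation may fail to exist even when all values are $0$ or $1$.
\end{itemize}

\subsection{Hardness of Deciding PropMX}

\begin{theorem}\label{thm:hard}
With arbitrary entitlements, deciding whether a goods instance has a PropMX allocation is strongly NP-complete.
\end{theorem}
\begin{proof}
Membership in NP is clear. We reduce from the strongly NP-complete problem \textsc{3-Partition}. Its input consists of integers $a_1,\dots,a_{3q}\in(T/4,T/2)$ with sum $qT$, and it asks whether they can be split into $q$ sets of sum $T$.

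Create one \emph{number good} for each $a_j$, and further goods $g_1,\dots,g_{q+1}$, so that $m=4q+1$. There are two kinds of agents.
\begin{itemize}
\item There are $q$ \emph{large} agents, each with entitlement $3/(3q+1)$. They value the $j$-th number good at $a_j$ and each $g_k$ at $T/2$. Their share is $3T/2$.
\item There are $q+1$ \emph{minor} agents, each with entitlement $\omega=1/((3q+1)(q+1))$. Minor agent $k$ values $g_k$ at $1$ and every other good at $\omega/m$. Her share lies between $\omega$ and $1$.
\end{itemize}
Given a partition, give each large agent one of its sets, and give $g_k$ to minor agent $k$. Each minor agent has her share. Each large agent has value $T$ and a donor worth $T/2$. So the allocation is PropMX.

Conversely, consider a PropMX allocation. No good is worth more than $T/2$ to a large agent, so each large agent has value at least $T$ and holds at least two goods. If one of these were $g_k$, then, as in Lemma~\ref{lem:lower}, minor agent $k$ would have $v_k(\x_k)+d_k(\x)\le v_k(M-g_k)<\omega$. Hence the large agents hold only number goods. These have total value $qT$, so each large agent gets exactly $T$, and their bundles form the required partition.
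\end{proof}

\end{document}
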